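# Continuous volume sampling without the smoothness curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous volume sampling (CVS) is a determinantal distribution of nodes that gives near-optimal kernel interpolation and quadrature. Its density only involves kernel evaluations, but the available samplers become exponentially slow for smooth kernels. We remove this smoothness curse for all translation-invariant kernels, in every dimension. We construct a Markov chain on $N$ nodes in $\mathbb R^d$ that is within $2^{-t}$ of CVS in total variation after $t$ steps. The cost of a step is polynomial in $N$ and $d$ and does not depend on the kernel. The reference measure can be a Gaussian, a product of log-concave laws, the uniform measure on a cube, a ball or a simplex, or a finite mixture of these. The same construction finds, in polynomial time and from kernel evaluations alone, nodes that achieve the Dolbeault–Krieg–Ullrich worst-case bound. Two lower bounds show that the curse is real for general kernels, and for samplers whose proposals ignore the kernel.

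**Keywords:** determinantal point processes; continuous volume sampling; Markov chain Monte Carlo; coresets; reproducing kernel Hilbert spaces.

## 1 Introduction

How well a function in a reproducing kernel Hilbert space (RKHS) can be recovered from $N$ values is now well understood. The answer is governed by the eigenvalues $\sigma_m$ of the integral operator of the kernel (Bach, 2017; Dolbeault et al., 2023; Chkifa et al., 2026). Finding the nodes is a separate problem. The constructions behind these results use the eigenfunctions, or samples from a Christoffel-type density built from them. For a given kernel and a given domain in many variables, neither is usually available.

Continuous volume sampling was introduced by Belhadji et al. (2020) to avoid this difficulty. It draws nodes with density proportional to the determinant of their kernel matrix. Rezaei and Oveis Gharan (2019) proved that a Gibbs sampler for this distribution mixes in polynomially many steps. Each step, however, uses rejection sampling, at a cost governed by the inverse of the tail $\sum_{m\ge N}\sigma_m$. The sampler is therefore slowest for the kernels on which the nodes are most accurate. Belhadji et al. (2023, Section 5) named this the *smoothness curse* and asked whether another Markov chain could avoid it.

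We answer this question positively for every continuous translation-invariant kernel. The kernel is a black box, and nothing is assumed about its smoothness, length scales or spectrum. The cost is polynomial in the dimension as well as in $N$. As a consequence, nodes with the optimal worst-case rate for polynomially decaying spectra can be computed in polynomial time without any spectral information.

The argument rests on one observation. In each of its variables, the determinant is proportional to the squared distance from a kernel translate to a subspace, and translations permute these squared distances. A discrete measure that integrates them with small *relative* error therefore keeps this property after a convolution. We can thus build the reference measure one coordinate at a time and compress it after each coordinate. All errors are relative, so the size of the eigenvalues never enters. All steps are unbiased, so the chain targets CVS exactly.

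Section 2 gives the setting and reviews earlier work. Section 3 states and proves the results. Section 4 applies them to three families of RKHSs. Section 5 discusses limitations and open questions, and Section 6 concludes.

## 2 Sampling and reconstruction with stationary kernels

### 2.1 Notations and assumptions

#### 2.1.1 Kernels and RKHSs

**Assumption 1.** The kernel $k:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is continuous, positive semidefinite and stationary: $k(x+u,y+u)=k(x,y)$.

Let $\mathcal F$ be its RKHS and $k_x=k(x,\cdot)$. For a finite measure $\mu$, the operator $\boldsymbol\Sigma_\mu=\int k_x\otimes k_x\,\mathrm d\mu(x)$ is trace class on $\mathcal F$. It satisfies $\langle f,\boldsymbol\Sigma_\mu f\rangle_{\mathcal F}=\|f\|_\mu^2:=\int f^2\mathrm d\mu$.

The reference measure is denoted by $\omega$. We write $\sigma_1\ge\sigma_2\ge\dots$ for the eigenvalues of $\boldsymbol\Sigma_\omega$, and $r_N=\sum_{m\ge N}\sigma_m$. The nonzero $\sigma_m$ are also the nonzero eigenvalues of the integral operator $\boldsymbol\Sigma g=\int k_xg(x)\,\mathrm d\omega(x)$ on $\mathbb L_2(\omega)$.

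For a subspace $E\subset\mathcal F$, define the *residual* $h_E(x)=\operatorname{dist}_{\mathcal F}(k_x,E)^2$, and let
$$\mathcal R_N=\{h_E:\ \dim E\le N\}.$$
Let $\boldsymbol K(x_1,\dots,x_N)$ be the kernel matrix. With $E=\operatorname{Span}(k_{x_2},\dots,k_{x_N})$, we have
$$\det\boldsymbol K(x,x_2,\dots,x_N)=h_E(x)\,\det\boldsymbol K(x_2,\dots,x_N).\tag{1}$$

#### 2.1.2 Reference measures

Let $\phi_1,\dots,\phi_d:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi_j(0)=0$. Assume that each $\{\phi_j\le1\}$ is a bounded interval of positive length, and put $\phi(x)=\sum_j\phi_j(x_j)$. We call the measures
$$\mathbf 1\{\phi(x)\le1\}\,\mathrm dx\qquad\text{and}\qquad e^{-\phi(x)}\,\mathrm dx$$
*basic*. The first type includes cubes, $\ell_p$ balls and the standard simplex. Up to translation and normalization, the second is an arbitrary product of log-concave densities.

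**Assumption 2.** The measure $\omega$ is given as a positive combination of $J$ affine images of basic measures of dimension at most $d$.

This covers Gaussian mixtures with arbitrary covariances, ellipsoids and triangulated domains.

#### 2.1.3 Cost model

We use exact real arithmetic. Unit cost is assigned to an evaluation of $k$, of an elementary function, of some $\phi_j$ or of the endpoints of a sublevel set of $\phi_j$, and to a uniform random number. Diagonalizing a symmetric $n\times n$ matrix costs $\mathcal O(n^3)$. All polynomials and implicit constants in cost bounds are universal.

### 2.2 Designs for kernel interpolation

Given nodes $\boldsymbol x=(x_1,\dots,x_N)$, the kernel interpolant $\hat f_{\boldsymbol x}$ is the $\mathcal F$-orthogonal projection of $f$ onto $\operatorname{Span}(k_{x_1},\dots,k_{x_N})$.

**Definition 1 (continuous volume sampling).** If $\sigma_N>0$, CVS is the probability distribution
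$$\frac1Z\det\boldsymbol K(\boldsymbol x)\,\mathrm d\omega^{\otimes N}(\boldsymbol x),\qquad Z=\int\det\boldsymbol K\,\mathrm d\omega^{\otimes N}>0.$$

For $f=\boldsymbol\Sigma g$, Belhadji et al. (2020) proved that $\mathbb E_{\mathrm{CVS}}\|f-\hat f_{\boldsymbol x}\|_{\mathcal F}^2=\mathcal O(\sigma_{N+1})$ when the spectrum decays polynomially or exponentially. Belhadji et al. (2023) added bounds in $\mathbb L_2(\omega)$ for all $f\in\mathcal F$.

In the worst case over the unit ball of $\mathcal F$, Dolbeault et al. (2023) showed that $\mathcal O(N)$ nodes can achieve squared error $\mathcal O(r_{N+1}/N)$. Chkifa et al. (2026) gave a greedy construction of such nodes, which uses the spectral decomposition.

### 2.3 Existing results on generating the nodes

By (1), a Gibbs step for CVS requires a sample from a density proportional to a residual. Rejection sampling from $\omega$ needs up to $r_1/r_N$ proposals on average. Randomly pivoted Cholesky (Epperly and Moreno, 2023) has to sample the same kind of density.

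Another approach selects nodes from a large pool of independent draws (Chatalic et al., 2023). On the line, kernel-independent proposal densities are known to work for all stationary kernels (Avron et al., 2019; Erdélyi et al., 2020). Proposition 2 shows that such pools cannot produce CVS efficiently in high dimension. Table 1 summarizes the situation.

| Kernels | Sampler | Cost | Reference |
|---|---|---|---|
| general | Gibbs with rejection | up to $r_1/r_N$ proposals per step | Rezaei and Oveis Gharan (2019) |
| general | any | $\Omega(1/r_N)$ in the worst case | Proposition 1 |
| stationary | kernel-independent pool | $e^{\Omega(N)}$ in the worst case, $d\ge N$ | Proposition 2 |
| stationary | adaptive | $\operatorname{poly}(N,d,J)\log(1/\varepsilon)$ | Theorem 2 |

*Table 1. Cost of CVS. In the last row, $\varepsilon$ is the total variation error.*

## 3 Theoretical guarantees

We first construct a proposal adapted to the kernel. We then use it to sample CVS and to compute worst-case optimal nodes. The lower bounds come next, and all proofs are in Section 3.5.

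### 3.1 One proposal for all residuals

**Definition 2 (weighted draw).** A weighted draw with constant $B\ge 1$ is a random pair $(x,w)\in\mathbb R^d\times[0,\infty)$ such that
$$\mathbb E\,w\,g(x)=\int g\,\mathrm d\omega\quad\text{for all measurable }g\ge0,\tag{2}$$
and such that every realization satisfies
$$w\,h(x)\le B\int h\,\mathrm d\omega\quad\text{for all }h\in\mathcal R_N.\tag{3}$$

**Theorem 1.** Under Assumptions 1 and 2, a weighted draw with an explicit constant $B=\mathcal O(JN^6d^3\log(2N))$ can be generated at cost polynomial in $N$, $d$ and $J$.

The proof uses three lemmas. Set
$$\Lambda=15(N+1)^3\log(2N+2),\qquad L=\lceil e(d+1)\Lambda\rceil.$$

**Lemma 1.** Let $h\in\mathcal R_N$.

(a) Every translate of $h$ belongs to $\mathcal R_N$.

(b) For all $x,y\in\mathbb R^d$, we have $h(x)\le\Lambda\int_0^1h(x+t(y-x))\,\mathrm dt$.

(c) For every convex body $D$, every $c\in D$ and every $t\ge1$,
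$$\int_{c+t(D-c)}h\le t^L\int_Dh .$$

Part (b) is a Nikolskii-type inequality for exponential sums. Sharper forms are due to Kós (2008) and Erdélyi (2017). We include a short proof of the form we need.

**Lemma 2.** Let $\mu$ be a finite measure. There is a continuous map $\psi$ from $\operatorname{supp}\mu$ to a Hilbert space, with $\int\|\psi\|\,\mathrm d\mu\le3N$, such that every $h\in\mathcal R_N$ can be written on $\operatorname{supp}\mu$ as
$$h(x)=\langle a_h,\psi(x)\rangle,\qquad\|a_h\|\le3\int h\,\mathrm d\mu .\tag{4}$$
If $\mu$ has $n$ atoms, the Gram matrix of their images under $\psi$ can be computed from their kernel matrix in $\mathcal O(n^3)$ operations.

**Lemma 3.** Let $n_\star\ge15$. From a measure $\mu$ with $n$ atoms, one can compute at cost $\mathcal O(n^3)$ a random nonnegative measure $\mu'=\operatorname{Compress}(\mu)$ with at most $n_\star$ atoms. It satisfies $\mathbb E\mu'=\mu$ and, in every realization,
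$$\int h\,\mathrm d\mu'\le e^{180N/\sqrt{n_\star}}\int h\,\mathrm d\mu\quad\text{for all }h\in\mathcal R_N .$$

Lemma 2 adapts ideas from coresets for subspace approximation (Feldman et al., 2016; Cohen et al., 2017). Lemma 3 uses discrepancy-based halving, as in Chazelle and Matoušek (1996) and Dwivedi and Mackey (2024). Alternating propagation with compression is the principle of recombination (Litterer and Lyons, 2012), and we handle the constraint $\phi\le1$ by the rounding device of Dyer (2003). The new point is that stationarity makes these tools compose with errors that are independent of the kernel.

### 3.2 A Markov chain for CVS

For $N$ weighted points $\boldsymbol z=((x_i,w_i))_{i\le N}$, put
$$\Delta(\boldsymbol z)=w_1\cdots w_N\det\boldsymbol K(x_1,\dots,x_N).$$
The chain starts from $N$ independent weighted draws. One step is as follows.

1. Add $n=\lceil3N^2B\rceil$ independent weighted draws to the current $N$ points.
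2. Select $N$ points from this pool with probability proportional to $\Delta$, and order them uniformly at random. If $\Delta$ vanishes on all subsets, keep the current state.

The selection is a discrete fixed-size determinantal process. It can be sampled exactly in $\mathcal O(n^3)$ operations (Kulesza and Taskar, 2012, Section 5).

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $\sigma_N>0$. After $t$ steps, the law of $(x_1,\dots,x_N)$ is within $2^{-t}$ of CVS in total variation. The cost of a step is bounded by a polynomial in $N$, $d$ and $J$ that does not depend on $k$.

Chains that resample from an enlarged pool are well known (Andrieu et al., 2018; Anari and Dereziński, 2020). They need a bound like (3), which Theorem 1 supplies.

The same proof, with one point and $\Delta=wh(x)$, gives a sampler for any density proportional to a residual $h\in\mathcal R_N$. Continuous randomly pivoted Cholesky can therefore be simulated without the smoothness curse too.

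### 3.3 Optimal nodes from kernel evaluations

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $\sigma_{N+1}>0$. Let $\varepsilon,\delta\in(0,1)$. At cost polynomial in $N$, $d$, $J$, $1/\varepsilon$ and $\log(2/\delta)$, one can compute the following with probability at least $1-\delta$.

(a) The constant $Z$ and the tails $r_1,\dots,r_{N+1}$, each with relative error at most $\varepsilon$.

(b) A design $\boldsymbol x$ of at most $4N$ nodes in $\operatorname{supp}\omega$ such that, for all $f\in\mathcal F$,
$$\|f-\hat f_{\boldsymbol x}\|_\omega^2\le200\,\frac{r_{N+1}}N\,\|f\|_{\mathcal F}^2,\tag{5}$$
and, for all $f=\boldsymbol\Sigma g$ with $g\in\mathbb L_2(\omega)$,
$$\|f-\hat f_{\boldsymbol x}\|_\omega^2\le\Big(200\,\frac{r_{N+1}}N\Big)^2\|g\|_\omega^2.\tag{6}$$

The existence of $\mathcal O(N)$ nodes with a bound of the form (5) is the theorem of Dolbeault et al. (2023), and (6) follows by the usual superconvergence argument (Schaback, 2018). Theorem 3 adds that the nodes can be found in polynomial time from a black-box kernel.

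No design with $4N$ nodes has worst-case squared error below $\sigma_{4N+1}$. Hence (5) is of optimal order whenever $\sigma_m\asymp m^{-\alpha}$ with $\alpha>1$. By part (a), the error bound can itself be estimated, however small it is.

### 3.4 Two lower bounds

Some assumption on the kernel is necessary, even on an interval.

**Proposition 1.** Let $\omega$ be Lebesgue measure on $[0,1]$, and let $N,n\ge1$. There are $n$ kernels of class $C^\infty$ whose nonzero eigenvalues are $\sigma_1=\dots=\sigma_{N-1}=1$ and $\sigma_N=1/n$, with the following property. Every sampler that uses at most $q$ kernel evaluations is, for one of these kernels, at total variation distance at least $1-(2q+N)r_N$ from CVS.

For stationary kernels, the proposals still have to depend on the kernel.

**Proposition 2.** Let $d\ge N\ge2$ and $\omega=\mathcal N(0,I_d)$. For a unit vector $u$, let $k^u(x,y)=\exp(-\langle u,x-y\rangle^2/4)$. Consider a sampler that chooses its nodes, in any way, from a random pool of $q$ points whose law does not depend on $u$. For some $u$, its total variation distance from CVS is at least
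$$1-10N^{-2}-2qe^{-N/18}.$$

In particular, the Gibbs sampler with proposals from $\omega$ needs exponentially many proposals on this example.

### 3.5 Proofs

#### 3.5.1 Proof of Lemma 1

(a) By stationarity, $k_x\mapsto k_{x+u}$ extends to a unitary operator $U$ on $\mathcal F$. Then $h_E(x+u)=h_{U^{-1}E}(x)$.

(b) We first show that every $f(t)=\sum_{a=1}^nc_ae^{i\lambda_at}$ with real $\lambda_a$ satisfies
$$|f(0)|^2\le15n^3\log(2n)\int_0^1|f|^2.\tag{7}$$
Let $p$ be the exponential density with rate $b=n\log(2n)$, and let $p_*$ be $p$ conditioned on $[0,1/n]$. The discarded mass is $1/(2n)$, so $\|p-p_*\|_1=1/n$ and $\|p_*\|_2^2\le2b$.

Write $\hat g(\lambda)=\int g(t)e^{i\lambda t}\mathrm dt$. Since $|1-\hat p(\lambda)|=|\lambda|/|b-i\lambda|\le1$, we have $|1-\hat p_*|\le1+1/n$. Define $g$ by
$$\hat g(\lambda)=1-\prod_{a=1}^n\big(1-\hat p_*(\lambda-\lambda_a)\big)=\sum_{a=1}^n\hat p_*(\lambda-\lambda_a)\prod_{a'<a}\big(1-\hat p_*(\lambda-\lambda_{a'})\big).$$
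The function $g$ is a combination of convolutions of at most $n$ modulated copies of $p_*$, so it is supported in $[0,1]$. As $\hat g(\lambda_a)=1$ for all $a$, we have $f(0)=\int_0^1fg$. Plancherel's theorem applied to the last sum gives $\|g\|_2\le en\|p_*\|_2$. The Cauchy–Schwarz inequality now yields (7).

By Bochner's theorem, $k(x,y)=\int e^{i\xi\cdot(x-y)}\mathrm d\rho(\xi)$ for a finite measure $\rho$. The map $k_x\mapsto e^{i\xi\cdot x}$ extends to a map from $\mathcal F$ into $\mathbb L_2(\rho)$ that preserves inner products. Let $g_1,\dots,g_s$ be the images of an orthonormal basis of $E$, where $s\le N$. The residual $h_E(x)$ is the Gram determinant of $e^{i\xi\cdot x},g_1,\dots,g_s$. By Andréief's identity,
$$h_E(x)=\frac1{(s+1)!}\int\Big|\det\big(e^{i\xi_a\cdot x},g_1(\xi_a),\dots,g_s(\xi_a)\big)_{a=0}^s\Big|^2\mathrm d\rho^{\otimes(s+1)}.$$
On any segment, the determinant is an exponential sum with at most $N+1$ real frequencies. Apply (7) and integrate in $\xi_0,\dots,\xi_s$.

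(c) For a unit vector $\theta$, let $F(r)=\int_0^rh(c+s\theta)s^{d-1}\mathrm ds$. On $[rd/(d+1),r]$ we have $s^{d-1}\ge r^{d-1}/e$. Part (b) applied to this interval gives
$$rF'(r)=r^dh(c+r\theta)\le e(d+1)\Lambda F(r)\le LF(r).$$
Thus $F(tr)\le t^LF(r)$ for $t\ge1$. Integrating in polar coordinates around $c$ proves the claim. ∎

#### 3.5.2 Proof of Lemma 2

Let $E_0$ be spanned by the leading $\min(N,\operatorname{rank}\boldsymbol\Sigma_\mu)$ eigenvectors of $\boldsymbol\Sigma_\mu$, and let $r=\int h_{E_0}\mathrm d\mu$. By Ky Fan's principle, $r\le\int h\,\mathrm d\mu$ for all $h\in\mathcal R_N$. Put
$$\lambda=\frac rN,\quad A=\boldsymbol\Sigma_\mu+\lambda I,\quad v(x)=A^{-1/2}k_x,\quad\psi(x)=\Big(v(x)\otimes v(x),\ \frac{h_{E_0}(x)}r\Big).\tag{8}$$
The first component of $\psi$ carries the Hilbert–Schmidt norm. If $r=0$, then $k_x\in E_0$ on $\operatorname{supp}\mu$. In that case we invert $A$ on $E_0$ and set the second component to zero.

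The integral $\int\|v\|^2\mathrm d\mu$ is the sum of $\sigma/(\sigma+\lambda)$ over the nonzero eigenvalues $\sigma$ of $\boldsymbol\Sigma_\mu$. The first $N$ terms contribute at most $N$, and so do the remaining ones. Hence $\int\|\psi\|\mathrm d\mu\le2N+1\le3N$.

Let $h=h_E$ and $H=\int h\,\mathrm d\mu$. Let $R$ and $R_0$ be the orthogonal projectors onto $(E+E_0)\ominus E$ and $(E+E_0)\ominus E_0$. Both have rank at most $N$, and
$$h(x)=h_{E_0}(x)+\langle k_x,(R-R_0)k_x\rangle_{\mathcal F}.$$
So $h=\langle a_h,\psi\rangle$ with $a_h=(T-T_0,r)$, where $T=A^{1/2}RA^{1/2}$ and $T_0=A^{1/2}R_0A^{1/2}$.

The range of $R$ is orthogonal to $E$, so $\operatorname{Tr}T\le H+N\lambda\le2H$. Likewise $\operatorname{Tr}T_0\le2r\le2H$. Both operators are positive, and therefore
$$\|a_h\|^2\le(\operatorname{Tr}T)^2+(\operatorname{Tr}T_0)^2+r^2\le9H^2.$$

Finally, let $\mu=\sum_aw_a\delta_{x_a}$ and $\boldsymbol G=(\sqrt{w_aw_b}\,k(x_a,x_b))_{a,b}$. This matrix has the same nonzero eigenvalues as $\boldsymbol\Sigma_\mu$. The numbers $\sqrt{w_aw_b}\langle v(x_a),v(x_b)\rangle$ are the entries of $\boldsymbol G(\boldsymbol G+\lambda I)^+$. The numbers $w_ah_{E_0}(x_a)$ are the diagonal entries of $\boldsymbol G$ minus its rank-$N$ spectral truncation. Together they give the Gram matrix of the $\psi(x_a)$. ∎

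#### 3.5.3 Proof of Lemma 3

Suppose that $\mu=\sum_{a=1}^nw_a\delta_{x_a}$ with $n>n_\star$. Apply Lemma 2 and put $\psi_a=w_a\psi(x_a)$. Since $\sum_a\|\psi_a\|\le3N$, at least $n/2$ indices satisfy $\|\psi_a\|\le6N/n$. Among them, form $\lfloor n/4\rfloor$ disjoint pairs $(a_i,b_i)$.

Choose signs $s_i$ one after another, so that $s_i(\psi_{a_i}-\psi_{b_i})$ has a nonpositive inner product with the sum of the preceding terms. Then
$$\Big\|\sum_is_i(\psi_{a_i}-\psi_{b_i})\Big\|^2\le\frac n4\Big(\frac{12N}n\Big)^2=\frac{36N^2}n.$$
Replace $\mu$ by one of the two measures
$$\mu^\pm=\mu\pm\sum_is_i\big(w_{a_i}\delta_{x_{a_i}}-w_{b_i}\delta_{x_{b_i}}\big),$$
chosen by a fair coin. Their average is $\mu$. Each is nonnegative and has $n-\lfloor n/4\rfloor\le4n/5$ atoms. By (4),
$$\int h\,\mathrm d\mu^\pm\le\Big(1+\frac{18N}{\sqrt n}\Big)\int h\,\mathrm d\mu\qquad(h\in\mathcal R_N).$$

Repeat, recomputing $\psi$ each time, until at most $n_\star$ atoms remain. The sum of $n^{-1/2}$ over the rounds is at most $n_\star^{-1/2}\sum_{i\ge0}(4/5)^{i/2}\le10n_\star^{-1/2}$, which gives the stated factor. The costs of the rounds decrease geometrically. ∎

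#### 3.5.4 Proof of Theorem 1

Take $n_\star=(180Nd)^2$, so that each compression loses at most a factor $e^{1/d}$. In Steps 1 and 2, $\omega$ is Lebesgue measure on $D=\{\phi\le1\}$.

**Step 1: a random grid.** Put
$$I_j=\{\phi_j\le1\},\qquad\eta_j=\frac{|I_j|}{2dL},\qquad M=dL.$$
Draw $U_j$ independently and uniformly in $[0,\eta_j)$, and let $G_j=I_j\cap(U_j+\eta_j\mathbb Z)$. For $t\in G_j$, let $\ell_j(t)=\lfloor M\phi_j(t)\rfloor$. Define
$$G=\Big\{x\in\prod_jG_j:\ \sum_j\ell_j(x_j)\le M\Big\},\qquad\hat\omega=\eta_1\cdots\eta_d\sum_{x\in G}\delta_x.$$
Every point of the shifted lattice that lies in $D$ belongs to $G$. Hence $\mathbb E[\mathbf 1_D\hat\omega]=\omega$. We claim that, for every shift,
$$\int h\,\mathrm d\hat\omega\le9e^2N\int_Dh\qquad(h\in\mathcal R_N).\tag{9}$$

On $G$ we have $\phi\le(M+d)/M=1+1/L$. By convexity and $\phi(0)=0$, the set $G$ is contained in $D'=(1+1/L)D$, which also contains $D$.

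Let $Q=\prod_j[-\eta_j,\eta_j]$. Again by convexity, $D$ contains the box $d^{-1}\prod_jI_j$. This box equals $c+LQ$, where $c$ is its center. It follows that $D'+Q\subset c+(1+1/L)(D'-c)$. Two applications of Lemma 1(c) give
$$\int_{D'+Q}h\le e\int_{D'}h\le e^2\int_Dh.\tag{10}$$

Now apply Lemma 2 to Lebesgue measure on $D''=D'+Q/2$. The resulting map $\psi$ is used only in the analysis. Let $x\in G$ and $y\in x+Q/2$, and put $u=x-y$. The function $h(\cdot+u)$ belongs to $\mathcal R_N$, and $D''+u\subset D'+Q$. By (4) and (10),
$$h(x)=h(y+u)\le3\|\psi(y)\|\int_{D''+u}h\le3e^2\|\psi(y)\|\int_Dh.$$
The cells $x+Q/2$ have volume $\eta_1\cdots\eta_d$, have disjoint interiors and lie in $D''$. Integrating over $y$ in each cell and summing over $x\in G$ proves (9).

**Step 2: compressing one coordinate at a time.** The measure $\hat\omega$ can have exponentially many atoms, so we never form it. Let $\mathbf e_j$ be the coordinate vectors. Start from $\mu_{0,0}=\delta_0$ and $\mu_{0,\ell}=0$ for $\ell>0$. For $j=1,\dots,d$ and $\ell=0,\dots,M$, compute
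$$\mu_{j,\ell}=\operatorname{Compress}\Big(\eta_j\sum_{t\in G_j:\ \ell_j(t)\le\ell}\mu_{j-1,\ell-\ell_j(t)}*\delta_{t\mathbf e_j}\Big),$$
using fresh coins in every call. Let $\nu_{j,\ell}$ be defined by the same recursion without compression. Then $\sum_\ell\nu_{d,\ell}=\hat\omega$. By induction on $j$,
$$\mathbb E[\mu_{j,\ell}\mid U]=\nu_{j,\ell},\qquad\int h\,\mathrm d\mu_{j,\ell}\le e^{j/d}\int h\,\mathrm d\nu_{j,\ell}\quad(h\in\mathcal R_N).$$
The first statement follows from linearity and the unbiasedness of compression. For the second, apply the induction hypothesis to each translate $h(\cdot+t\mathbf e_j)\in\mathcal R_N$, sum over $t$, and use Lemma 3.

Let $\mu=\operatorname{Compress}(\mathbf 1_D\sum_\ell\mu_{d,\ell})$. Then $\mathbb E\mu=\omega$, and (9) gives
$$\int h\,\mathrm d\mu\le9e^4N\int h\,\mathrm d\omega\le500N\int h\,\mathrm d\omega.$$
Pad $\mu$ with atoms of mass zero until it has $n_\star$ atoms. Let $x$ be a uniformly chosen atom, and let $w$ be $n_\star$ times its mass. This is a weighted draw with constant $B_0=500Nn_\star$.

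There are $\mathcal O(d^2L)$ compressions, each applied to $\mathcal O(dLn_\star)$ atoms. The cost is thus polynomial in $N$ and $d$, and it does not depend on $\phi$.

**Step 3: the density $e^{-\phi}$.** For an integer $z\ge1$, let $D_z=\{\phi\le z\}$. Draw $z$ with probability $q_z\propto e^{-(z-2L)_+/2}$. The normalizing sum is at most $2L+2$. Apply Steps 1 and 2 to $\phi/z$ to obtain a weighted draw $(x,w)$ for Lebesgue measure on $D_z$. Return $(x,w')$, where
$$w'=w\,q_z^{-1}e^{-\phi(x)}\mathbf 1\{z-1\le\phi(x)<z\}.$$
Summing over $z$ gives (2).

To check (3), let $H(z)=\int_{D_z}h$. For all $z$ we have $e^{-z}H(z)\le\int h\,\mathrm d\omega$. For $z\ge2L$, convexity gives $D_z\subset\frac z{2L}D_{2L}$, so Lemma 1(c) yields
$$H(z)\le\Big(\frac z{2L}\Big)^LH(2L)\le e^{(z-2L)/2}H(2L).$$
Therefore $e^{-z}H(z)\le e^{-(z-2L)_+/2}\int h\,\mathrm d\omega$ for every $z$, and
$$w'h(x)\le B_0\,q_z^{-1}e^{1-z}H(z)\le e(2L+2)B_0\int h\,\mathrm d\omega.$$

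**Step 4: affine images and sums.** Let $T$ be an affine map into $\mathbb R^d$. The family $\{h\circ T:h\in\mathcal R_N\}$ satisfies Lemma 1(a) and (b), and hence (c). It satisfies Lemma 2 with $\psi\circ T$, where $\psi$ is built from the image measure, and hence Lemma 3. Steps 1–3 use nothing else about $\mathcal R_N$. They therefore apply to this family, and $(Tx,w)$ is a weighted draw for the image measure.

If $\omega=\sum_{i\le J}a_i\omega_i$, choose $i$ uniformly, draw for $\omega_i$, and multiply the weight by $Ja_i$. The final constant is
$$B=eJ(2L+2)B_0=\mathcal O(JN^6d^3\log(2N)).\qquad∎$$

#### 3.5.5 Proof of Theorem 2

Let $\pi$ be the law of the weighted draw. We take as state space the $N$-tuples of pairs that satisfy (3). By (2), $\int\Delta\,\mathrm d\pi^{\otimes N}=Z$, and the positions under the probability measure
$$\Pi=Z^{-1}\Delta\,\pi^{\otimes N}$$
follow CVS.

The measure $\Pi$ is invariant. Indeed, draw the current state from $\Pi$ and place it at a uniformly random ordered $N$-tuple $S$ of slots in the pool. With respect to $\pi^{\otimes(N+n)}$ and counting measure, the joint density of the pool and $S$ is proportional to $\Delta(\text{pool}_S)$. The chain resamples $S$ from its conditional law given the pool.

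Next, fix $a\le N$ pairs that satisfy (3), and complete them with $N-a$ independent weighted draws. Then
$$\mathbb E\,\Delta\le B^aZ.\tag{11}$$
To see this, note that by (1), $\Delta$ is a nonnegative multiple of $wh(x)$ in each argument $(x,w)$, for some $h\in\mathcal R_N$. By (2) and (3), its value at a fixed argument is at most $B$ times its $\pi$-average in that argument. Apply this $a$ times.

Let $P$ be the transition kernel and $\boldsymbol z$ any state. Let $\boldsymbol y$ be the first $N$ new draws, and let $W$ be the sum of $\Delta$ over all $N$-subsets of the pool. Keeping only the selections made entirely of new draws, exchangeability gives
$$P(\boldsymbol z,A)\ge\binom nN\,\mathbb E\Big[\mathbf 1_A(\boldsymbol y)\frac{\Delta(\boldsymbol y)}W\Big],\tag{12}$$
with the convention $0/0=0$.

Given $\boldsymbol y$, the pool has $2N$ fixed points and $n-N$ independent ones. For $a\le N$ we have $\binom{n-N}{N-a}\le\binom{n-a}{N-a}\le\binom nN(N/n)^a$. By (11),
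$$\mathbb E[W\mid\boldsymbol y]\le Z\sum_{a=0}^N\binom{2N}a\binom{n-N}{N-a}B^a\le Z\binom nN\Big(1+\frac{NB}n\Big)^{2N}\le2Z\binom nN,$$
since $n\ge3N^2B$ and $e^{2/3}<2$.

Conditional Jensen's inequality in (12) now gives $P(\boldsymbol z,A)\ge\Pi(A)/2$ for all $\boldsymbol z$ and $A$. This Doeblin condition implies $\|P^t(\boldsymbol z,\cdot)-\Pi\|_{\mathrm{TV}}\le2^{-t}$. The cost bound follows from Theorem 1. ∎

#### 3.5.6 Proof of Theorem 3

Use the objects in (8) with $\mu=\omega$, so that $r=r_{N+1}$ and $\lambda=r/N$. As $r>0$, the map $\psi$ is defined on all of $\mathbb R^d$, and (4) holds there.

We first bound $w\|\psi(x)\|$ for a weighted draw. Let $f_1,\dots,f_N$ be the leading eigenvectors of $\boldsymbol\Sigma_\omega$, orthonormal in $\mathcal F$. Then
$$\|v(x)\|^2\le\sum_{m\le N}\frac{f_m(x)^2}{\sigma_m+\lambda}+\frac{h_{E_0}(x)}\lambda.$$
Let $E_m$ be the span of the $f_i$ with $i\le N$ and $i\ne m$. We have $f_m^2\le h_{E_m}$ and $\int h_{E_m}\mathrm d\omega=\sigma_m+r\le N(\sigma_m+\lambda)$. Thus (3) gives
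$$w\|\psi(x)\|\le B(N^2+N+1)\le3N^2B.$$

Let $\tilde\omega=n^{-1}\sum_{i\le n}w_i\delta_{x_i}$ be built from $n$ independent weighted draws. The mean of $n$ independent centered Hilbert-valued variables of norm at most $b$ exceeds $s$ in norm with probability at most $2e^{-ns^2/(2b^2)}$ (Pinelis, 1994, Theorem 3.5). So for $n=\mathcal O(N^6B^2\varepsilon^{-2}\log(2/\delta))$, with probability at least $1-\delta$,
$$\Big\|\int\psi\,\mathrm d(\tilde\omega-\omega)\Big\|\le\frac\varepsilon{6N}.\tag{13}$$
We work on this event.

(a) By (4), $\tilde\omega$ integrates every $h\in\mathcal R_N$ with relative error at most $\varepsilon/(2N)$. Since $r_{m+1}=\min_{\dim E\le m}\int h_E\,\mathrm d\omega$, the tails $\tilde r_1,\dots,\tilde r_{N+1}$ of $\tilde\omega$ have the same relative accuracy.

By (1), replacing $\omega$ by $\tilde\omega$ in one variable of the integral $Z$ changes it by a factor within $1\pm\varepsilon/(2N)$. After $N$ replacements the relative error is at most $\varepsilon$. For $\tilde\omega$, all these quantities are computed from the eigenvalues of the weighted kernel matrix. In particular, the normalizing constant is $N!$ times their $N$-th elementary symmetric polynomial.

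(b) We use the following result of Chkifa et al. (2026, Corollaries 10 and 12, and (11)). Consider a finite-trace RKHS that embeds injectively in $\mathbb L_2$, with eigenvalues $\tilde\sigma_1\ge\tilde\sigma_2\ge\dots$. For every $m$, there are $2m$ nodes and a linear reconstruction from them whose error on the unit ball is at most
$$5\Big(\tilde\sigma_{m+1}^{1/2}+\Big(\frac1{2m}\sum_{i\ge m+2}\tilde\sigma_i\Big)^{1/2}\Big).$$
Their construction adds one node at a time by comparing two explicit quadratic forms. On a finite set, it runs in polynomial time by testing every point.

Apply it with $m=2N$ to $\tilde\omega$ and the restriction of $\mathcal F$ to its support. If this restriction has dimension at most $2N$, take instead at most $2N$ nodes that determine its elements. We have $\tilde\sigma_{2N+1}\le\tilde r_{N+1}/N$ and $\tilde r_{N+1}\le\frac32r$. Hence every $u\in\mathcal F$ that vanishes at the nodes satisfies
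$$\|u\|_{\tilde\omega}^2\le25\cdot\tfrac94\cdot\tfrac32\,\lambda\|u\|_{\mathcal F}^2\le85\lambda\|u\|_{\mathcal F}^2.$$

The first component of (13) gives $\boldsymbol\Sigma_\omega-\boldsymbol\Sigma_{\tilde\omega}\preceq\frac12(\boldsymbol\Sigma_\omega+\lambda I)$. Therefore
$$\|u\|_\omega^2\le2\|u\|_{\tilde\omega}^2+\lambda\|u\|_{\mathcal F}^2\le200\lambda\|u\|_{\mathcal F}^2.\tag{14}$$
Take $u=f-\hat f_{\boldsymbol x}$. It vanishes at the nodes and $\|u\|_{\mathcal F}\le\|f\|_{\mathcal F}$, which proves (5). If $f=\boldsymbol\Sigma g$, then
$$\|u\|_{\mathcal F}^2=\langle f,u\rangle_{\mathcal F}=\langle g,u\rangle_\omega\le\|g\|_\omega\|u\|_\omega.$$
Inserting this in (14) proves (6). ∎

#### 3.5.7 Proof of Proposition 1

Let $k^*$ be the kernel of the orthogonal projection in $\mathbb L_2(\omega)$ onto the polynomials of degree less than $N-1$. Choose $\chi\in C_c^\infty(0,1)$ of unit norm and orthogonal to these polynomials. For $b=0,\dots,n-1$, put
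$$k^b(x,y)=k^*(x,y)+\chi(nx-b)\chi(ny-b).$$
These kernels have the stated eigenvalues. Since $k^*$ has rank $N-1$, a CVS sample for $k^b$ has a point in $(b/n,(b+1)/n)$ almost surely.

Fix the random choices of the sampler and answer its queries with $k^*$. Its queries and its output meet at most $2q+N$ of these intervals. For every other $b$, the run with $k^b$ is identical, and its output misses the $b$-th interval. Averaging over $b$ and over the random choices proves the claim. ∎

#### 3.5.8 Proof of Proposition 2

Under CVS for $k^u$, the components of the nodes orthogonal to $u$ are independent standard Gaussians. The vector $t=(\langle u,x_a\rangle)_{a\le N}$ has density proportional to
$$e^{-|t|^2}\det\big(e^{t_at_b/2}\big)_{a,b}=e^{-|t|^2}\sum_{0\le n_1<\dots<n_N}\frac{\det(t_a^{n_b})_{a,b}^2}{\prod_b2^{n_b}n_b!},$$
by the Cauchy–Binet formula. Each squared determinant is homogeneous of degree at least $N(N-1)$. So $2|t|^2$ is a mixture of chi-square variables with at least $N^2$ degrees of freedom.

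By Chebyshev's inequality, with probability at least $1-10N^{-2}$, we have $|t|^2\ge N^2/4$ and the orthogonal components have total squared norm at most $2Nd$. Since $N/(N+8d)\ge N/(9d)$, some node then lies in
$$C_u=\Big\{x\ne0:\ \langle u,x\rangle^2\ge\frac N{9d}|x|^2\Big\}.$$

For fixed $x$ and uniformly random $u$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives $\mathbb P(x\in C_u)\le2e^{-N/18}$. Hence, for some $u$, the pool meets $C_u$ with probability at most $2qe^{-N/18}$. ∎

## 4 Illustrations

We revisit the three families of RKHSs used in the experiments of Belhadji et al. (2023). The statements below follow from the results above. We report no simulations.

### 4.1 Sobolev spaces

Periodic Sobolev kernels and Matérn kernels are stationary. For the Matérn kernel of $H^s(\mathbb R^d)$, $s>d/2$, on a ball or a simplex, the eigenvalues are of order $m^{-2s/d}$. Theorem 3 then gives squared errors of order $N^{-2s/d}$ on $\mathcal F$ and $N^{-4s/d}$ on $\boldsymbol\Sigma\mathbb L_2(\omega)$. The cost of finding the nodes does not depend on $s$ or on the length scales.

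### 4.2 Rotation-invariant kernels on the hypersphere

Lemma 2 and the analysis of the chain do not use stationarity. Let $k$ be a continuous rotation-invariant kernel on a sphere, and let $\omega$ be the uniform probability measure.

The supremum of $h(x)/\int h\,\mathrm d\omega$ over nonzero $h\in\mathcal R_N$ is invariant under rotations, so it is constant. By Lemma 2, this constant is at most $9N$. A uniform point with weight one is therefore a weighted draw with $B=9N$. The chain converges at rate $2^{-t}$ with $27N^3$ uniform proposals per step, for every such kernel with $\sigma_N>0$ and in every dimension.

### 4.3 Band-limited functions

For the sinc kernel on an interval, $r_N$ decays faster than exponentially, so the bound $r_1/r_N$ for rejection sampling grows faster than exponentially. Theorem 2 gives a polynomial cost, uniformly in the bandwidth. It applies equally to any symmetric frequency band of finite measure in $\mathbb R^d$, with no need to compute prolate spheroidal functions or their multivariate analogues.

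## 5 Discussion and open questions

First, our polynomials have high degree, and we do not claim that the algorithm is practical as written. Several steps are wasteful. For instance, each weighted draw keeps only one atom of a compressed measure. The smallest possible exponents remain to be found.

Second, we count exact operations. A finite-precision implementation has to resolve kernel matrices with very small eigenvalues, so the number of digits will depend on the spectrum. We have not carried out a rounding analysis.

Third, we do not treat arbitrary convex bodies or log-concave measures. Lemmas 1–3 do not need the separable form of $\phi$, but the recursion in the proof of Theorem 1 does. It is open whether a membership oracle for a convex body suffices to sample CVS at a cost polynomial in $N$ and $d$.

## 6 Conclusion

The smoothness curse is unavoidable for general black-box kernels, and it persists for stationary kernels when the proposals are fixed in advance. With proposals built from the kernel, it disappears for all stationary kernels on the standard domains and measures, at a cost polynomial in the dimension. In this setting, both continuous volume sampling and the known worst-case recovery bounds can be realized in polynomial time from kernel evaluations alone.
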